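# Minimax accuracy of mean–standard deviation optimization for a weakly stationary process. When adaptation is free

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the minimization of a mean–standard deviation criterion from independent observations with a bounded fourth moment, whose mean and covariance matrix are nearly constant over the last $m$ time steps. A bound on the moment, a bound on the drift and a lower bound $\beta\ge0$ on the $\ell_1$ modulus of the covariance matrix are given. For long-only portfolios of $n$ risky assets and a risk-free asset, with $m$ not too small and $\beta$ not too close to its largest possible value, we determine the best attainable accuracy up to constants. The exponents in the bounds of Guigues (2008) are optimal, but at a fixed confidence level and drift bound the logarithms are not. The factor $\ln n$ is needed when $\beta\sqrt m$ is small and disappears as $\beta\sqrt m$ grows. Not knowing $m$ costs a factor of order $\sqrt{\ln\ln(\beta\sqrt m)}$ when $\beta\sqrt m$ is large, and only a constant otherwise.

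*AMS subject classification:* Primary: 62C20, 62G05; Secondary: 90C15

*Key words and phrases:* Minimax lower bound, adaptive estimation, local time homogeneity, Grothendieck inequality, portfolio selection

## 1 Introduction

Let $r_1,\dots,r_{N+1}$ be independent random vectors in $\mathbb R^n$, $n\ge2$, with means $\rho_t$ and covariance matrices $Q_t$, such that

$$\mathbb E\|r_t\|_\infty^4\le\sigma^4,\qquad t=1,\dots,N+1.\tag{1.1}$$

After observing $r_1,\dots,r_N$, we wish to solve

$$\min_{x\in X}f(x),\qquad f(x)=\kappa\|x\|_Q-\rho^\top x,\qquad \|x\|_Q=\sqrt{x^\top Qx},\tag{1.2}$$

where $(\rho,Q)=(\rho_{N+1},Q_{N+1})$ is unknown, $\kappa>0$, and $X$ is compact. By homogeneity we take $X$ inside the unit $\ell_1$ ball. The accuracy of a decision $x\in X$ is $\epsilon(x)=f(x)-\min_Xf$.

Guigues [Gui08] studied this problem when the parameters vary slowly over the last $m$ time steps, $m$ being unknown. Extending the method of [MS04], he obtained in his Theorems 4.3 and 4.5 an accuracy of order

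$$\min\left\{\sigma\Big(\frac Lm\Big)^{1/4},\ \sigma^2\sqrt{\frac{L}{m\,\beta(Q)}}\right\},\qquad\beta(Q)=\inf_{x\ne0}\frac{x^\top Qx}{\|x\|_1^2},\tag{1.3}$$

with $L=\ln n(n+1)+\lambda\ln m$, where $\lambda$ governs the confidence level.

We show that the form (1.3) is optimal and find the right value of $L$. Suppose that a bound $\beta(Q)\ge\beta$ is given. Fix $\sigma=1$, $\kappa$, the confidence level and a bound on the drift, and put $b=\beta\sqrt m$. The optimal orders are then as follows.

| | $m$ known | $m$ unknown |
|---|---|---|
| $b\le1/n$ | $(\ln n/m)^{1/4}$ | the same |
| $1/n\le b\le1$ | $(\ln(e/b)/m)^{1/4}$ | the same |
| $b\ge1$ | $(m\beta)^{-1/2}$ | $(\ln\ln(16b)/(m\beta))^{1/2}$ |

The upper bounds hold for every $X$. The lower bounds hold on the simplex under Assumption 3.1, the last one in the sense of Theorem 3.3.

Known results suggest the different answer $L=\ln n+\ln\ln m$. Under $\ell_1$ constraints the accuracy is usually controlled through the largest entrywise error, which brings in $\ln n$ [Gui08, FZY12]. The general window selection method of Mazzetto and Upfal [MU23] pays $\ln\ln m$, and that of Huang and Wang [HW23] is optimal up to logarithms. For intervals centered at Gaussian sample means, valid for all coordinates and sample sizes, the two costs are necessary and add up [SH26]. For problem (1.2), in contrast, they never occur together.

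The closest lower bound we know of is due to Jia, Lan and Zhang [JLZ24]. They find the same two exponents for mean–semideviation minimization with a stationary first-order oracle. Their bounds match up to logarithms and do not address the role of the dimension or of adaptation.

Section 2 defines the minimax accuracy. Section 3 states the lower bounds, and Section 4 builds approximate problems that attain them. The proofs are in the appendix.

## 2 How to measure the best possible accuracy

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\bar\kappa=\max(1,\kappa)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

### 2.1 Hypotheses on the process

Fix $D\ge0$ and let $I_m=\{N-m+1,\dots,N\}$.

**Definition 2.1** *For $1\le m\le N$ and $\beta\ge0$, let $\mathcal H_m(\beta)$ be the set of laws of independent vectors $r_1,\dots,r_{N+1}$ that satisfy (1.1), $\beta(Q)\ge\beta$, and*

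$$\sum_{t\in I_m}\|\rho_t-\rho\|_\infty^2\le D^2\sigma^2,\qquad\sum_{t\in I_m}\|Q_t-Q\|_\infty^2\le D^2\sigma^4.\tag{2.1}$$

These sets decrease with $m$. Even for $D=0$, the distribution of $r_t$ may change at every step of $I_m$. Averaging $x^\top Qx$ over $x\in\{-1,1\}^n$ gives $n^2\beta(Q)\le\operatorname{tr}Q\le n\sigma^2$, so that necessarily

$$\beta\le\sigma^2/n.\tag{2.2}$$

**Remark 2.2** An interval of local time homogeneity in the sense of [Gui08, (3.4)], with constant $D_0$, satisfies (2.1) with $D=CD_0\sqrt{\ln n}$. Indeed, that condition bounds the root mean square drifts by $D_0\mathbb E\|\hat\rho_I-\mathbb E\hat\rho_I\|_\infty$ and $D_0\mathbb E\|\hat Q_I-\mathbb E\hat Q_I\|_\infty$. Here $\hat\rho_I$ is the average of truncated observations $\alpha_t$, and $\hat Q_I=m^{-1}\sum\alpha_t\alpha_t^\top-\hat\rho_I\hat\rho_I^\top$. Apply [Gui08, (A.6)] to both averages, and the Cauchy–Schwarz inequality to $\hat\rho_I\hat\rho_I^\top$. The two expectations are then at most $C\sigma\sqrt{\ln n/m}$ and $C\sigma^2\sqrt{\ln n/m}$.

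### 2.2 Definition of the minimax accuracy

Fix $0<\delta\le1/16$. A *rule* $\hat x$ is a measurable, possibly randomized, function of $r_1,\dots,r_N$ with values in $X$. We set

$$\mathcal E(\hat x,m)=\inf\{t\ge0:\ \mathbb P(\epsilon(\hat x)>t)\le\delta\ \text{ for all }\mathbb P\in\mathcal H_m(\beta)\},\qquad\mathcal E^*(m)=\inf_{\hat x}\mathcal E(\hat x,m).$$

Our bounds are expressed through

$$\psi(m,L)=\frac{\sigma\tau}{\sqrt{\tau+\beta/\sigma^2}},\qquad\tau=\sqrt{L/m}.$$

This function is within a factor $\sqrt2$ of (1.3), with $\beta$ in place of $\beta(Q)$. It increases with $L/m$, and

$$\psi(m,aL)\le\sqrt a\,\psi(m,L)\qquad\text{for }a\ge1.\tag{2.3}$$

Put $\ell=\ln(1/\delta)+D^2$ and $b_m=\beta\sqrt m/\sigma^2$. The two relevant values of $L$ are

$$L_m=\ell+g(b_m),\qquad L_m^*=L_m+\ln\ln\max(e,b_m),\qquad g(b)=\begin{cases}\ln n&\text{if }b\le1/n,\\ \ln(1/b)&\text{if }1/n\le b\le1,\\0&\text{if }b\ge1.\end{cases}$$

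## 3 Lower bounds on the accuracy

**Assumption 3.1** *$X=\{x\ge0:\sum_ix_i\le1\}$ and $\beta\le\sigma^2/(72\bar\kappa^2n)$.*

This is the portfolio model of [Gui08, Section 5] with unit wealth, no transaction costs, and returns in excess of the risk-free return. The condition on $\beta$ differs from (2.2) only by the factor $72\bar\kappa^2$. We write $m_0=72^2\bar\kappa^4(\ell+\ln n)$.

### 3.1 Known interval of homogeneity

**Theorem 3.2** *Let Assumption 3.1 hold and let $m_0\le m\le N$. For every rule there is $\mathbb P\in\mathcal H_m(\beta)$ such that*

$$\mathbb P\big(\epsilon(\hat x)\ge c\kappa\,\psi(m,L_m)\big)>\delta.$$

*If $D=0$, one can take $r_{N-m+1},\dots,r_{N+1}$ identically distributed.*

The term $g(b_m)$ comes from hiding one safe asset among $k$ assets exposed to a rare common shock. To ensure $\beta(Q)\ge\beta$, each of them receives an independent noise of variance $2k\beta$. This noise stays below the risk due to the shock for $k$ up to about $1/b_m$.

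### 3.2 Unknown interval of homogeneity

**Theorem 3.3** *Let Assumption 3.1 hold, and let $M\le N$ satisfy $B:=b_M\ge16$. For every rule there are $m\in[M/B,M]$ and $\mathbb P\in\mathcal H_m(\beta)$, under which the law of $r_t$ changes at most once, such that*

$$\mathbb P\left(\epsilon(\hat x)\ge c\kappa\sigma^2\sqrt{\frac{\ln\ln B}{m\beta}}\right)\ge\frac38.$$

The bound on the failure probability in [Gui08, Theorem 4.5] does not tend to zero as the interval of homogeneity grows. This cannot be repaired. A rule that works on short intervals makes errors of a fixed size with a fixed probability on stationary samples of any length.

**Proposition 3.4** *Let Assumption 3.1 hold, let $m\le N$ and $0<L\le m/(72\bar\kappa^2)^2$, and put $t=\kappa\psi(m,L)/416$. Suppose that $\mathbb P(\epsilon(\hat x)\ge t)\le1/2$ for all $\mathbb P\in\mathcal H_m(\beta)$. Then some i.i.d. law $\mathbb P\in\mathcal H_N(\beta)$ satisfies $\mathbb P(\epsilon(\hat x)\ge t)>\frac14e^{-L/2}$.*

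## 4 Approximate problems attaining the lower bounds

In this section $X$ is any nonempty compact subset of the unit $\ell_1$ ball, unless stated otherwise.

### 4.1 Estimation of the parameters

Let $[v]_K=v\,1(\|v\|_\infty\le K)$, as in [Gui08, Lemma A.3], and let $z_s=(r_{N-2s+2}-r_{N-2s+1})/\sqrt2$. For even $m\le N$ and $L>0$, put $K=\sigma(m/L)^{1/4}$ and

$$\hat\rho_{m,L}=\frac1m\sum_{t\in I_m}[r_t]_K,\qquad\hat Q_{m,L}=\frac2m\sum_{s=1}^{m/2}[z_s]_K[z_s]_K^\top.$$

Let $\hat f_{m,L}$ be the objective of (1.2) with these parameters. Then $\sup_X|\hat f_{m,L}-f|\le2\bar\kappa\,\Gamma(m,L)$, where

$$\Gamma(m,L)=\max\Big\{\|\hat\rho_{m,L}-\rho\|_\infty,\ \sup_{\|x\|_1\le1}\big|\|x\|_{\hat Q_{m,L}}-\|x\|_Q\big|\Big\}.$$

We call $m$ *dyadic* if $m\in\{2,4,8,\dots\}$.

**Theorem 4.1** *There is an absolute constant $C_1\ge8$ such that the following holds for every $\mathbb P\in\mathcal H_M(\beta)$.*

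*(i) For even $m\le M$ and $L\ge L_m$, we have $\mathbb P(\Gamma(m,L)>C_1\psi(m,L))\le e^{-4L}$.*

*(ii) With probability at least $1-\delta/2$, we have $\Gamma(m,L_m^*)\le C_1\psi(m,L_m^*)$ for all dyadic $m\le M$.*

Part (i) rests on the fact that portfolios of small variance are well spread with respect to a single probability vector. They therefore feel an average of the entrywise errors rather than the largest one.

For $\beta=0$, part (ii) covers arbitrarily many intervals at no cost. A large error is likely only for lengths $m$ at which $Q$ has an eigenvalue near $\sigma^2/\sqrt m$, or which carry a noticeable share of the drift. There are few such lengths.

### 4.2 Adaptive method

We use Lepski's principle [Lep90], comparing decisions through their objective values as in [HW23]. Take a finite list of objectives $\hat f_1,\hat f_2,\dots$, with minimizers $\hat x_j$ on $X$ and tolerances $t_j$. The index $k$ is *accepted* if

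$$\hat f_j(\hat x_k)-\hat f_j(\hat x_j)\le2t_j+2t_k\qquad\text{for all }j<k.\tag{4.1}$$

We return $\hat x_k$ for an accepted $k$ of smallest tolerance.

The rule $\hat x_{\rm ad}$ applies this selection to the objectives $\hat f_{m,L_m^*}$, for dyadic $m\le N$ in increasing order, with tolerances $2\bar\kappa C_1\psi(m,L_m^*)$. It uses $\sigma,D,\delta,\beta$ and solves at most $\log_2N$ problems of the form (1.2).

### 4.3 Accuracy

**Theorem 4.2** *For all $2\le m\le N$,*

$$\mathcal E^*(m)\le C\bar\kappa\,\psi(m,L_m)\qquad\text{and}\qquad\mathcal E(\hat x_{\rm ad},m)\le C\bar\kappa\,\psi(m,L_m^*).$$

**Corollary 4.3** *Let Assumption 3.1 hold and let $N\ge m_0$. Then $\mathcal E^*(m)\asymp\kappa\,\psi(m,L_m)$ for $m_0\le m\le N$, and*

$$\inf_{\hat x}\ \max_{m_0\le m\le N}\frac{\mathcal E(\hat x,m)}{\mathcal E^*(m)}\ \asymp\ \sqrt{1+\frac{\ln\ln\max(e,\beta\sqrt N/\sigma^2)}{\ln(1/\delta)+D^2}}.$$

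*The implied constants are absolute if $\kappa\ge1$, and depend only on $\kappa$ otherwise.*

In particular, if nothing is assumed on $Q$, one rule attains the minimax order $\kappa\sigma((\ell+\ln n)/m)^{1/4}$ for every $m_0\le m\le N$.

We can now say how far the bounds of [Gui08] can be improved.

- In the stationary case, take $D=0$ and $\delta=3N^{-\lambda}$ with $\lambda$ fixed and $N$ large. By (2.2), $\ln n\le g(b_N)+\frac12\ln N$. Under the conditions of Corollary 4.3, [Gui08, Theorem 4.3] is thus optimal up to a factor depending on $\lambda$ and $\kappa$. For fixed $\delta$, however, it loses a factor $\sqrt{\ln n}$ once $b_N\ge\sqrt{\ln n}$.
- For slowly varying parameters, use Remark 2.2 with $D_0$ fixed. The term $\lambda\ln m$ can be replaced by $\ln(1/\delta)$ in [Gui08, (4.5)], and by $\ln(1/\delta)+\ln\ln\max(e,b_m)$ in [Gui08, (4.6)]. By Theorem 3.3 the iterated logarithm cannot be removed. The term $\ln n$ remains here, because the drift allowed in [Gui08] gives $D^2\asymp\ln n$.

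### 4.4 Unknown modulus

Most of these gains do not require a bound on $\beta(Q)$.

**Proposition 4.4** *Let $2\le m\le N$ and $\mathbb P\in\mathcal H_m(0)$, and compute $\psi,b_m,L_m,L_m^*$ with $\beta=\beta(Q)$.*

*(a) There is a rule that uses $m$ but not $\beta$, for which $\epsilon(\hat x)\le C\bar\kappa\,\psi(m,L_m)$ with probability at least $1-\delta$.*

*(b) There is a rule that uses neither $m$ nor $\beta$, for which, with probability at least $1-\delta$, we have $\epsilon(\hat x)\le C\bar\kappa\sigma((\ell+\ln n)/m)^{1/4}$, and also $\epsilon(\hat x)\le C\bar\kappa\,\psi(m,L_m^*)$ if $b_m\ge C\sqrt{\ell+\ln n}$.*

## 5 Concluding remarks

The single quantity $\beta\sqrt m/\sigma^2$ decides which logarithm appears in the accuracy of (1.2). When it is small, the dimension has a logarithmic cost and adaptation is free. When it is large, the dimension acts only through $\beta$ and adaptation costs an iterated logarithm. Free adaptation cannot be derived from a bound on the entrywise error of an estimator of $Q$ (Remark A.2).

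All our rules use $\sigma$ and $D$, and we have not optimized the constants. When both $m$ and $\beta$ are unknown, we do not know whether the order $\psi(m,L_m^*)$ remains attainable in the range $n^{-1/2}<b_m<C\sqrt{\ell+\ln n}$.

## A Appendix

By scaling, we take $\sigma=1$.

### A.1 Lower bounds

Assumption 3.1 is in force in this subsection. We let the rule observe the auxiliary variables from which $r_1,\dots,r_N$ are built, which can only help it.

Let $\omega_1,\dots,\omega_n$ be independent random signs. For $1\le k\le n$, define the vector $W_k$ by $W_k(i)=\sqrt{2k\beta}\,\omega_i$ for $i\le k$ and $W_k(i)=\sqrt{2n\beta}\,\omega_i$ for $i>k$. Then $\|W_k\|_\infty\le1/3$. If $\beta>0$, the inverses of the variances of its coordinates sum to at most $1/\beta$. By the Cauchy–Schwarz inequality, the sum of $W_k$ and any independent vector therefore has $\beta(Q)\ge\beta$.

**Lemma A.1** *Let $\beta\le\mu\le1/(36\bar\kappa^2)$ and $0<u_*\le\mu$. There are laws $R_u$, $0\le u\le\mu$, with the following properties.*

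*(i) They satisfy (1.1) and have the same mean. Their covariance matrices are $Q^{(u)}=Q^{(0)}+ue_1e_1^\top$, with $\beta(Q^{(u)})\ge\beta$.*

*(ii) $\displaystyle\int\frac{dR_u}{dR_0}\frac{dR_{u'}}{dR_0}\,dR_0\le e^{324uu'}$.*

*(iii) If $r_{N+1}\sim R_0$ and $x_1\le1/2$, then $\epsilon(x)\ge\kappa u_*/(16\sqrt\mu)$. If $r_{N+1}\sim R_u$ with $u\ge u_*$ and $x_1>1/2$, then $\epsilon(x)\ge\kappa u/(16\sqrt\mu)$.*

**Proof:** Put

$$H=(162\mu)^{-1/2},\qquad p_u=162\mu(\mu+u)\le\tfrac14,\qquad s_u=\sqrt{2\beta+\mu+u}\le2\sqrt\mu,$$

and $\rho_*=\kappa(s_0+s_{u_*})/2\le1/3$. Let $R_u$ be the law of $(\rho_*+H\eta)e_1+W_1$, where $\eta\in\{-1,0,1\}$ is symmetric, independent of $W_1$, and nonzero with probability $p_u$.

Since $H^4p_u\le1/81$, Minkowski's inequality gives (1.1). Since $H^2p_u=\mu+u$, the first coordinate has variance $s_u^2$, and (i) follows. The integral in (ii) equals

$$1+\frac{(p_u-p_0)(p_{u'}-p_0)}{p_0(1-p_0)}\le1+324uu'.$$

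If $r_{N+1}\sim R_u$, then $f(x)\ge x_1(\kappa s_u-\rho_*)$ on $X$, with equality at $0$ and $e_1$. The slope equals $-\kappa(s_{u_*}-s_0)/2$ for $u=0$, and is at least $\kappa(s_u-s_0)/2$ for $u\ge u_*$. As $s_u-s_0\ge u/(4\sqrt\mu)$, we obtain (iii). □

Below, $G$ is the event that the first coordinate of $\hat x$ is at most $1/2$.

**Proof of Proposition 3.4:** We use a change of measure in the manner of [BL96]. Apply Lemma A.1 with $\tau=\sqrt{L/m}$, $\mu=\beta+\tau$ and $u_*=\tau/26$, so that $t=\kappa u_*/(16\sqrt\mu)$. Under $\mathbb P_0$, let every $r_t$ have law $R_0$. Under $\mathbb P_1$, let the law be $R_0$ up to time $N-m$ and $R_{u_*}$ afterwards.

The hypothesis and (iii) give $\mathbb P_1(G)\ge1/2$. By the Cauchy–Schwarz inequality and (ii),

$$\tfrac14\le\mathbb P_1(G)^2\le\mathbb P_0(G)\,e^{324mu_*^2}<\mathbb P_0(G)\,e^{L/2}.$$

Under $\mathbb P_0$, the event $G$ implies $\epsilon(\hat x)\ge t$. □

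**Proof of Theorem 3.2:** Write $g=g(b_m)$. We prove the bound with $L_m$ replaced in turn by $\ln(1/\delta)$, by $D^2$ and, when $g\ge20$, by $g$. The largest of these values is at least $L_m/10$, so (2.3) gives the theorem.

*The confidence level.* Use the two laws of the previous proof with $L=\ln(1/\delta)$. Either $\mathbb P_1(\epsilon(\hat x)\ge t)>1/2$, or $\mathbb P_0(\epsilon(\hat x)\ge t)>\sqrt\delta/4\ge\delta$.

*The drift.* For $D>0$, apply Lemma A.1 with $u_*=D/\sqrt m$ and $\mu=\beta+u_*$. Let $r_1,\dots,r_N$ have law $R_0$, and let $r_{N+1}$ have law $R_0$ or $R_{u_*}$. Both models belong to $\mathcal H_m(\beta)$ and give $G$ the same probability. Under one of them, $\epsilon(\hat x)\ge\kappa\psi(m,D^2)/16$ with probability at least $1/2$.

*The dimension.* Let $g\ge20$ and $k=\lfloor10^{-4}e^g\rfloor$. Then $k\le n$, $\ln k\ge g/2\ge10$ and $k\beta\le10^{-4}/\sqrt m$. Put

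$$p=\frac{\ln k}{2m},\qquad H=\frac{p^{-1/4}}3,\qquad s=H\sqrt p=\frac{p^{1/4}}3.$$

Then $\sqrt{2k\beta}\le s/8$, and $\kappa s/2\le1/3$ because $m\ge m_0$.

Let $\eta\in\{-1,0,1\}$ be symmetric and nonzero with probability $p$, and let $\zeta_1,\dots,\zeta_k$ be uniform on $\{0,1\}$. These variables and $W_k$ are independent. Let $U_0$ be the law of

$$W_k+\sum_{i=1}^k\Big(\frac{\kappa s}2+H\eta\zeta_i\Big)e_i.$$

For $1\le a\le k$, define $U_a$ in the same way, except that $\zeta_a=0$ whenever $\eta\ne0$. As $H^4p=1/81$, these laws satisfy (1.1). For $0\le a\le k$, let $\mathbb P_a\in\mathcal H_m(\beta)$ use $U_0$ up to time $N-m$ and $U_a$ afterwards.

Under $\mathbb P_a$ with $a\ge1$, Jensen's inequality gives $\|x\|_Q\ge\frac s2\sum_{i\le k,\,i\ne a}x_i$ on $X$. Hence $f(x)\ge-\kappa sx_a/2$, whereas $f(e_a)\le-3\kappa s/8$. So $x_a\le1/2$ implies

$$\epsilon(x)\ge\kappa s/8\ge c\kappa(g/m)^{1/4}\ge c\kappa\,\psi(m,g).$$

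Let $T$ count the times in $I_m$ at which $\eta\ne0$. On the observations, $d\mathbb P_a/d\mathbb P_0\le2^T$. The events $\{\hat x(a)>1/2\}$ are disjoint, so

$$\frac1k\sum_{a=1}^k\mathbb P_a\big(\hat x(a)>\tfrac12\big)\le\frac{\mathbb E_02^T}k=\frac{(1+p)^m}k\le k^{-1/2}\le\frac12.$$

For some $a$, the event $\hat x(a)\le1/2$ therefore has $\mathbb P_a$-probability at least $1/2$. □

**Proof of Theorem 3.3:** We mix over geometrically spaced change points, as is done in change point testing [LGS21]. Let $\mathcal M$ be the set of powers of $4$ in $[M/B,M]$, and let $J=|\mathcal M|$. Since $\lfloor\log_4B\rfloor\le J\le1+\log_4B$, we have $2\le J\le B$ and $\ln\ln B\le3\ln J$.

For $m\in\mathcal M$ put $u_m=\frac1{60}\sqrt{\ln J/m}$. As $b_m\ge\sqrt B$, we have $u_m\le\beta$. Apply Lemma A.1 with $\mu=\beta$ and $u_*=\min_mu_m$. Let $\mathbb P_0$ use $R_0$ throughout, and let $\mathbb P_m$ switch from $R_0$ to $R_{u_m}$ after time $N-m$.

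Let $\Lambda_m$ be the likelihood ratio of the observations under $\mathbb P_m$ with respect to $\mathbb P_0$. For $m=4^j$ and $m'=4^{j'}$, property (ii) and convexity give

$$\mathbb E_0\Lambda_m\Lambda_{m'}-1\le\exp\big(0.09\cdot2^{-|j-j'|}\ln J\big)-1\le2^{-|j-j'|}(J^{0.09}-1).$$

Consequently,

$$\mathbb E_0\Big(\frac1J\sum_m\Lambda_m-1\Big)^2\le\frac{3(J^{0.09}-1)}J\le\frac14.$$

On the observations, the total variation distance between $\mathbb P_0$ and $J^{-1}\sum_m\mathbb P_m$ is thus at most $1/4$. Hence either $\mathbb P_0(G)\ge3/8$, or $\mathbb P_m(G^c)\ge3/8$ for some $m\in\mathcal M$. In the first case take $m=\max\mathcal M$. In both cases, (iii) gives $\epsilon(\hat x)\ge\kappa u_m/(16\sqrt\beta)$ on the event in question. □

**Remark A.2** Repeat this proof with $\beta=0$, $\mu=1/(36\bar\kappa^2)$, $B=\mu\sqrt M\ge16$ and $G=\{\hat Q_{11}>Q^{(0)}_{11}+u_*/2\}$. It shows that every estimator $\hat Q$ satisfies $\|\hat Q-Q\|_\infty\ge c\sqrt{\ln\ln B/m}$ with probability at least $3/8$, for some $m\in[M/B,M]$ and some law in $\mathcal H_m(0)$.

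### A.2 Quality of the estimation

We use the little Grothendieck inequality in its dual semidefinite form [Nes98]. For every positive semidefinite matrix $V$ there is $a\in\mathbb R^n$ such that

$$V\preceq\operatorname{diag}(a)\qquad\text{and}\qquad\sum_ia_i\le\frac\pi2\max_{\omega\in\{-1,1\}^n}\omega^\top V\omega.$$

**Lemma A.3** *If $\beta(Q)\ge\beta$, there is a positive probability vector $w$ such that*

$$\sum_i\frac{x_i^2}{w_i}\le\min\Big\{2n,\ \frac{\pi\,x^\top Qx}\beta\Big\}\qquad\text{whenever }\|x\|_1=1.$$

*The second term is omitted if $\beta=0$.*

**Proof:** For $\beta=0$ take uniform weights. For $\beta>0$ and a sign vector $\omega$,

$$\omega^\top Q^{-1}\omega=\sup_{x\ne0}\frac{(\omega^\top x)^2}{x^\top Qx}\le\frac1\beta.$$

Hence $Q^{-1}\preceq\operatorname{diag}(a)$ with $\sum_ia_i\le\pi/(2\beta)$. Inverting gives $\sum_ix_i^2/a_i\le x^\top Qx$. Take $w_i=1/(2n)+a_i/(2\sum_ja_j)$. □

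From now on $\mathbb P\in\mathcal H_M(\beta)$. For even $m\le M$ and $L\ge\ell$, write $\tau=\sqrt{L/m}$, $\mu=\beta+\tau$ and $\psi=\tau/\sqrt\mu$, and drop the indices $m,L$. Note that $K^2=1/\tau$.

If $L>m$, then $K<1$, so $\Gamma\le2$, while $\psi\ge1/\sqrt2$. The inequality $\Gamma\le C_1\psi$ then holds surely. We therefore consider only $L\le m$, so that $\tau\le1$ and $\mu\le2$.

We have $\mathbb E\|z_s\|_\infty^4\le4$ and, with $t=N-2s+2$,

$$\mathbb Ez_sz_s^\top=\tfrac12(Q_t+Q_{t-1})+\tfrac12(\rho_t-\rho_{t-1})(\rho_t-\rho_{t-1})^\top.$$

Put $d_s=\|\mathbb Ez_sz_s^\top-Q\|_\infty$ and $\bar d_m=\frac2m\sum_{s\le m/2}d_s$. Since $\|\rho_t-\rho_{t-1}\|_\infty\le2$,

$$d_s\le\tfrac12\|Q_t-Q\|_\infty+\tfrac12\|Q_{t-1}-Q\|_\infty+\|\rho_t-\rho\|_\infty+\|\rho_{t-1}-\rho\|_\infty.$$

By (2.1), the Cauchy–Schwarz inequality and $D^2\le L$,

$$\sum_{s\le M/2}d_s^2\le5D^2,\qquad\|\mathbb E\hat Q-Q\|_\infty\le\bar d_m+\frac4{K^2}\le8\tau.\tag{A.1}$$

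We also use the following consequence of $e^y\le1+y+y^2$ for $|y|\le1$:

$$\mathbb Ee^{h(Y-\mathbb EY)}\le e^{h^2\mathbb EY^2}\qquad\text{whenever }|hY|\le1.\tag{A.2}$$

**Lemma A.4** *For every $A\ge1$ there is $C_A$, depending only on $A$, such that for $L_m\le L\le m$,*

$$\mathbb P\Big(\sup_{\|x\|_1\le1}\big|\|x\|_{\hat Q}-\|x\|_Q\big|>C_A\psi\Big)\le e^{-AL},\qquad\mathbb P\big(\|\hat\rho-\rho\|_\infty>C_A\psi\big)\le e^{-AL-1/\mu}.$$

**Proof:** *The covariance matrix.* The argument is of PAC-Bayesian type; see [Giu18] for its use on Gram matrices in Euclidean geometry. Here the prior is supplied by Lemma A.3.

Let $F=\hat Q-\mathbb E\hat Q$ and $\nu=L/(2\tau)$. Applying (A.2) with $h=\pm\tau$ to the entries of $[z_s]_K[z_s]_K^\top$ gives $\mathbb Ee^{\nu|F_{ij}|}\le2e^{2L}$. By Markov's inequality, with probability at least $1-e^{-AL}$,

$$\ln\sum_{i,j}w_iw_je^{\nu|F_{ij}|}\le(A+3)L.$$

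On this event let $\|x\|_1=1$, $v=x^\top Qx$ and $\hat v=x^\top\hat Qx$. Jensen's inequality, applied with the weights $|x_i||x_j|$ and then with the weights $|x_i|$, gives

$$\nu|x^\top Fx|\le(A+3)L+2\sum_i|x_i|\ln\frac{|x_i|}{w_i}\le(A+3)L+2\ln\sum_i\frac{x_i^2}{w_i}.$$

If $b_m\le1/n$, the last logarithm is at most $\ln(2n)\le L$. Otherwise $\mu/\beta=1+\sqrt L/b_m\le2\sqrt L\,e^{g(b_m)}$, and the logarithm is at most

$$\ln\frac{\pi\mu}\beta+\ln\frac v\mu\le3L+2\sqrt{v/\mu}.$$

Together with (A.1), this yields $|\hat v-v|\le C_A'\tau(1+\sqrt{v/\mu})$, where $C_A'$ depends only on $A$.

If $v\ge\mu/2$, then $|\sqrt{\hat v}-\sqrt v|\le|\hat v-v|/\sqrt v\le3C_A'\psi$. If $v<\mu/2$, then $\beta\le v$ forces $\tau>\mu/2$, and $|\sqrt{\hat v}-\sqrt v|\le\sqrt{2C_A'\tau}\le2\sqrt{C_A'}\,\psi$.

*The mean.* We have $\|\mathbb E\hat\rho-\rho\|_\infty\le K^{-3}+D/\sqrt m\le2\tau\le3\psi$. As $\psi\le1/K$, we may use (A.2) with $h=\pm\psi$. Since $m\psi^2=L/\mu$, Chernoff's bound gives

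$$\mathbb P\big(\|\hat\rho-\mathbb E\hat\rho\|_\infty>\psi(1+U\mu/L)\big)\le2ne^{-U}.$$

Take $U=AL+\ln(2n)+1/\mu$. It remains to check that $\mu\ln n\le3L$. By (2.2), $\beta\ln n\le1$ and $\ln n\le g(b_m)+\frac12\ln m$. The latter gives $\tau\ln n\le L+\sqrt L\,\ln m/(2\sqrt m)\le2L$. □

The next lemma replaces the union bound over the lengths of the intervals.

**Lemma A.5** *Let $L_0=\ell+\ln n$ and $\tau_m=\sqrt{L_0/m}$. For dyadic $m\in[L_0,M]$ put*

$$p_m=\mathbb P\Big(\sup_{\|x\|_1\le1}\big|\|x\|_{\hat Q_{m,L_0}}-\|x\|_Q\big|>5\sqrt{\tau_m}\Big).$$

*Then $\sum_m\sqrt{p_m}\le Cn^4$.*

**Proof:** Fix $m$ and write $\tau=\tau_m$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $Q$ with eigenvalue at most $\tau$. Let $q_-$ be the largest such eigenvalue, or $0$ if there is none. Let $q_+$ be the smallest eigenvalue above $\tau$, or $\infty$ if there is none.

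*Removing three terms.* Put $\xi_s=\frac2m\|\Pi[z_s]_K\|_2^2$. Let $Q'$ be obtained from $\hat Q$ by deleting the three terms with the largest $\xi_s$, or all terms if there are fewer. Then $Q'\succeq0$ and

$$\|\hat Q-Q'\|_\infty\le6K^2/m=6\tau/L_0\le2\tau.$$

The sum of the remaining $\xi_s$ is $T=\operatorname{tr}(\Pi Q'\Pi)$. Any sum of the $\xi_s$ that omits at most three indices is at least $T$. Summing over one index at a time therefore gives

$$T^4\le\sum_{s_1,\dots,s_4\text{ distinct}}\xi_{s_1}\xi_{s_2}\xi_{s_3}\xi_{s_4}.$$

By independence, $\mathbb ET^4\le(\sum_s\mathbb E\xi_s)^4$. Since $[z_s]_K$ equals $z_s$ or $0$, we have $\sum_s\mathbb E\xi_s\le nq_-+n^2\bar d_m$. Hence

$$\sqrt{\mathbb P(T>\tau)}\le2n^2(q_-/\tau)^2+2n^4(\bar d_m/\tau)^2.\tag{A.3}$$

By (A.1), $|Q'_{ij}-Q_{ij}|\le10\tau+|F_{ij}|$, where $F=\hat Q-\mathbb E\hat Q$ and $\mathbb EF_{ij}^2\le8/m$. For the Frobenius norm this gives $\mathbb E\|Q'-Q\|_{\rm F}^2\le Cn^2\tau^2$, and thus

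$$\sqrt{\mathbb P\big(\|Q'-Q\|_{\rm F}>\sqrt{\tau q_+}\big)}\le Cn\sqrt{\tau/q_+}.\tag{A.4}$$

*The error outside these two events.* Let $\|x\|_1\le1$, $y=\Pi x$ and $y'=x-y$. Both vectors have Euclidean norm at most $1$. We have

$$\big|\|x\|_{\hat Q}-\|x\|_{Q'}\big|\le\sqrt{2\tau},\qquad\|y\|_{Q'}\le\sqrt T\le\sqrt\tau,\qquad\|y\|_Q\le\sqrt\tau.$$

Moreover, if $y'\ne0$,

$$\big|\|y'\|_{Q'}-\|y'\|_Q\big|\le\frac{\|Q'-Q\|_{\rm F}\|y'\|_2^2}{\sqrt{q_+}\,\|y'\|_2}\le\sqrt\tau.$$

The triangle inequality gives $|\|x\|_{\hat Q}-\|x\|_Q|\le5\sqrt\tau$. So $\sqrt{p_m}$ is at most the sum of the right-hand sides of (A.3) and (A.4).

*Summing over $m$.* The $\tau_m$ form a geometric sequence of ratio $2^{-1/2}$. For each eigenvalue $q>0$,

$$\sum_{m:\,\tau_m\ge q}(q/\tau_m)^2\le2,\qquad\sum_{m:\,\tau_m<q}\sqrt{\tau_m/q}\le7.$$

The terms involving $q_\pm$ thus contribute at most $Cn^3$. For the drift, put $h=m/2$. The Cauchy–Schwarz inequality with weights $s^{-1/2}$ gives $h\bar d_m^2\le2\sum_{s\le h}\sqrt{s/h}\,d_s^2$. Summing over $h\in\{1,2,4,\dots\}$ and using (A.1), we obtain

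$$\sum_m(\bar d_m/\tau_m)^2\le70D^2/L_0\le70.\qquad\square$$

**Proof of Theorem 4.1:** Let $A\ge8$ be an absolute constant chosen below, and let $C_1=\max(C_A,8)$. Part (i) follows from Lemma A.4.

For (ii), we add the failure probabilities over the dyadic $m\le M$ with $L_m^*\le m$. The constants $C$ below do not depend on $A$. The $b_m$ form a geometric sequence, so by Lemma A.4 the lengths with $b_m>1/n$ contribute at most

$$2\delta^A\sum_{m:\,1/n<b_m<1}b_m^A+2\delta^A\sum_{m:\,b_m\ge1}\big(\ln\max(e,b_m)\big)^{-A}\le C\delta^A.$$

If $b_m\le1/n$, then $L_m^*=L_0$, $\mu\le2\tau_m$ and $5\sqrt{\tau_m}\le8\psi$. For these lengths, the means contribute at most $\delta^A\sum_me^{-1/(2\tau_m)}\le C\delta^A$, as $\tau_m\le1$. By Lemmas A.4 and A.5, the covariance matrices contribute at most

$$\sum_m\min(p_m,e^{-AL_0})\le e^{-AL_0/2}\sum_m\sqrt{p_m}\le Cn^4(\delta/n)^{A/2}\le C\delta^{A/2}.$$

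Since $\delta\le1/16$, the total is at most $\delta/2$ for $A$ large enough. □

### A.3 Accuracy of the selected decision

**Lemma A.6** *In the selection (4.1), suppose that $\sup_X|\hat f_j-f|\le t_j$ for all $j\le j^*$. Then $j^*$ is accepted, and the returned decision has accuracy at most $6t_{j^*}$.*

**Proof:** For $j\le j^*$ we have $\epsilon(\hat x_j)\le2t_j$. For $j<j^*$ it follows that

$$\hat f_j(\hat x_{j^*})-\hat f_j(\hat x_j)\le2t_j+\epsilon(\hat x_{j^*})\le2t_j+2t_{j^*}.$$

So $j^*$ is accepted, and the selected index $k$ has $t_k\le t_{j^*}$. If $k\le j^*$, then $\epsilon(\hat x_k)\le2t_{j^*}$. If $k>j^*$, then (4.1) gives

$$f(\hat x_k)\le\hat f_{j^*}(\hat x_k)+t_{j^*}\le\min_X\hat f_{j^*}+5t_{j^*}\le\min_Xf+6t_{j^*}.\qquad\square$$

**Proof of Theorem 4.2:** Let $m'$ be the largest dyadic number not exceeding $m$. Then $m'\ge m/2$, $L_{m'}\le L_m+1$ and $L_{m'}^*\le L_m^*+1$. By (2.3), passing from $m$ to $m'$ at most doubles either bound.

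For the first bound, minimize $\hat f_{m',L_{m'}}$ and use Theorem 4.1(i). For the second, use Theorem 4.1(ii) with $M=m$, and Lemma A.6 with $j^*$ the index of $m'$. □

**Proof of Corollary 4.3:** The order of $\mathcal E^*(m)$ follows from Theorems 3.2 and 4.2. The upper bound on the ratio follows from Theorem 4.2 and (2.3).

The ratio is at least $1$, so for the lower bound we may assume that $B=b_N$ satisfies $\ln\ln\max(e,B)\ge\ell$. Then $B\ge\max(16,\ell)$. Theorem 3.3 with $M=N$ provides $m\ge N/B=B/\beta^2\ge m_0$ such that

$$\mathcal E(\hat x,m)\ge c\kappa\sqrt{\ln\ln B/(m\beta)}.$$

Since $b_m\ge1$, Theorem 4.2 gives $\mathcal E^*(m)\le C\bar\kappa\sqrt{\ell/(m\beta)}$. Dividing the two bounds completes the proof. □

**Proof of Proposition 4.4:** As in the proof of Theorem 4.2, we may assume that $m$ is dyadic.

(a) Apply (4.1) to the $\hat f_{m,L}$ with $L=\ell+\lceil\ln n\rceil,\dots,\ell+1,\ell$ in this order, and tolerances $2\bar\kappa C_1(L/m)^{1/4}$. By Theorem 4.1(i), with probability at least $1-\delta$, every listed $L\ge L_m$ satisfies

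$$\Gamma(m,L)\le C_1\psi(m,L)\le C_1(L/m)^{1/4}.$$

If $b_m<1$, then $\psi(m,L_m)\ge c(L_m/m)^{1/4}$, and we apply Lemma A.6 to the smallest such $L$. If $b_m\ge1$, then $L_m=\ell$. The last objective is then accepted, hence selected, and its minimizer has accuracy at most $4\bar\kappa C_1\psi(m,\ell)$.

(b) Go through the dyadic $k\le N$ in increasing order. List $\hat f_{k,L_0}$ with tolerance $2\bar\kappa C_1\sqrt{\tau_k}$, and compute $\hat\beta_k=\beta(\hat Q_{k,L_0})$. If $\hat\beta_k\ge4C_1^2\tau_k$, also list $\hat f_{k,\hat L_k}$ with tolerance $4\bar\kappa C_1(\hat L_k/(k\hat\beta_k))^{1/2}$, where

$$\hat L_k=\big\lceil\ell+\ln\ln\max(e,4\hat\beta_k\sqrt k)\big\rceil.$$

With probability at least $1-\delta$, both of the following hold for all dyadic $k\le m$.

- We have $\Gamma(k,L_0)\le C_1\sqrt{\tau_k}$, and therefore $|\hat\beta_k^{1/2}-\beta^{1/2}|\le C_1\sqrt{\tau_k}$. This is Theorem 4.1(ii) for the class $\mathcal H_m(0)$.
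- If $b_k\ge1$, we have $\Gamma(k,L)\le C_1\sqrt{L/(k\beta)}$ for all integers $L\ge L_k^*$. By Theorem 4.1(i), this fails with probability at most $2\delta^4\sum_{j\ge0}\max(1,j\ln\sqrt2)^{-4}\le\delta/2$.

On this event, whenever a second objective is listed for some $k\le m$, we have $\hat\beta_k/4\le\beta\le4\hat\beta_k$. Hence $b_k\ge\sqrt{L_0}$ and $L_k^*\le\hat L_k\le CL_k^*$. The tolerance of this objective therefore bounds its error. Since $L_k^*\le2b_k^2$, the tolerance is at most $C\bar\kappa\,\psi(k,L_k^*)$.

Finally, a second objective is listed for $k=m$ as soon as $b_m\ge9C_1^2\sqrt{L_0}$. Applying Lemma A.6 to each objective listed for $k=m$ proves both bounds. □
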